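# Single Loop Gaussian Homotopy with a Learned Covariance Matches Semidefinite Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single loop Gaussian homotopy (SLGH) method treats the smoothing radius as an optimization variable. It is known to reach stationary points, but not to reach good ones. We show that learning the whole smoothing covariance by gradient steps gives global guarantees. For an NP-hard class of even quartic objectives, the resulting iteration solves a semidefinite relaxation on its own, with no smoothing schedule. It attains the approximation ratio $1/3$, which is best possible unless P = NP. On every real phase retrieval instance for which the PhaseLift relaxation is tight, its iterates reach the global minimizer. A scalar radius is exponentially weaker. There is an instance that the learned covariance solves in polynomially many iterations, while scalar homotopy needs $2^{\Omega(d)}$ stable gradient steps, however the radii, step sizes and added Gaussian noise are adapted. Without noise, scalar homotopy cannot guarantee a ratio above $1/9$, which every local minimum already has.

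## 1 Introduction

We study the non-convex problem

$$\mathop{\rm minimize}_{x\in\mathbb R^d}\quad f(x)=q(x)-2x^\top Wx. \tag{1}$$

Here $W$ is any symmetric matrix and $q$ is a quartic form such as $\sum_i(x^\top Q_ix)^2$ with $Q_i\succeq0$. Up to an additive constant, (1) includes the least squares losses of phase retrieval and distance geometry. It is NP-hard and can have exponentially many spurious local minima.

A Gaussian homotopy (GH) method replaces $f$ by its average over a Gaussian of radius $t$. It descends this average while $t$ goes from a large value to zero, in the hope of ending at a better point than local search would.

**Related research on the GH method.** The idea goes back to Blake and Zisserman [2], and Moré and Wu [3] applied it to distance geometry. Iwakiri, Wang, Ito and Takeda [1] proposed to optimize $x$ and $t$ together in one loop. Their rule $\mathrm{SLGH_d}$ updates $t$ with the derivative of the smoothed objective, but also forces $t$ to decay geometrically. Their analysis uses only this forced decay and gives a stationary point. Global guarantees for GH are known when the minimizers at successive radii form a well-behaved path [4], and for tensor PCA with a strong enough signal [6]. Appendix A discusses further work.

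**Table 1.** Guarantees for (1). Ratio $r$ means a value at most $rf^*$, where $f^*=\min f\le f(0)=0$.

| | Approximation ratio | Phase retrieval with a tight relaxation |
|---|---|---|
| Any local minimum | $1/9$ | can be spurious |
| Scalar radius, scheduled or learned | at most $1/9$ without noise (Thm. 4.2) | can need $2^{\Omega(d)}$ steps, even with noise (Thm. 4.1) |
| Learned covariance | $1/3$, optimal (Thm. 3.3) | global minimizer (Thm. 3.4) |

**Motivation for this work.** The authors of [1] give a two-dimensional experiment in which the derivative rule finds a minimum that two schedules miss. This suggests a general question: how good a solution can be found by gradient descent on the smoothing itself?

The heat equation, on which [1] is built, leads to an answer. The first derivative of the smoothed objective in the covariance is an averaged Hessian of $f$. Its second derivative is therefore an averaged *fourth* derivative of $f$. The quadratic term that makes (1) non-convex does not contribute to it, so the problem can be convex in the covariance although it is non-convex in $x$. A scalar radius explores only one ray of this convex problem.

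**Contributions.**

(1) We prove that SLGH with a learned covariance, started with a large radius, solves the semidefinite relaxation of (1) to accuracy $\epsilon$ in $\tilde O(d/\epsilon)$ iterations. This yields the optimal approximation ratio.

(2) For real phase retrieval, we prove that the same deterministic iteration then leaves a degenerate saddle point, shrinks its covariance and reaches the signal whenever the relaxation is tight. The measurements need not be random.

(3) We prove lower bounds for a scalar radius. They cover both deterministic first-order methods of [1], double loop methods with gradient descent inside, and annealed Langevin dynamics.

The update we analyze is known [10], and semidefinite programming achieves the guarantees in (1) and (2) directly. What is new, to our knowledge, is that a general-purpose homotopy applied to the original loss achieves them, and that scalar homotopy cannot.

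## 2 Standard Gaussian homotopy methods

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. We write $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The letter $C$ denotes absolute constants, which may differ between occurrences.

**Definition 2.1.** For $\Sigma\succeq0$, the GH function of $f$ is
$$F(x,\Sigma)=\mathbb E\,f(x+\Sigma^{1/2}\xi),\qquad \xi\sim\mathcal N(0,I).$$

The matrix form of the heat equation is $\nabla_\Sigma F=\frac12\nabla_x^2F$. Standard methods restrict $\Sigma$ to $t^2I$ and fit the following template.

> **Algorithm 1 (scalar GH method).** Draw $x_1\sim\mathcal N(0,\sigma_0^2I)$ for some $\sigma_0>0$. For $k=1,2,\dots$:
>
> 1. Choose $t_k,\beta_k,\sigma_k\ge0$ such that $\beta_k\nabla_x^2F(x_k,t_k^2I)\preceq I$.
> 2. Draw a fresh $\xi_k\sim\mathcal N(0,I)$ and set $x_{k+1}=x_k-\beta_k\nabla_xF(x_k,t_k^2I)+\sigma_k\xi_k$.

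The choices in step 1 may depend on $f$, on the whole past and on independent randomness. The radius may go up as well as down. The only restriction is the usual one that the step is at most the inverse curvature. The deterministic first-order methods of [1] have $\sigma_k=0$, and a double loop method holds $t_k$ fixed during each inner loop.

## 3 Single loop Gaussian homotopy with a learned covariance

Let $T$ be the symmetric four-linear form with $q(x)=T(x,x,x,x)$. For symmetric matrices define
$$(\mathcal TB)_{ij}=\sum_{k,l}T_{ijkl}B_{kl},\qquad \langle A,B\rangle_T=\langle A,\mathcal TB\rangle,\qquad \|B\|_T^2=\langle B,B\rangle_T .$$

**Assumption A1.**

(i) $\langle B,B\rangle_T\ge0$ for every symmetric $B$.

(ii) $\mu\|x\|^4\le q(x)\le\|x\|^4$ for some $\mu>0$.

(iii) $|x^\top Wx|\le\sqrt{q(x)}$.

Condition (i) holds for $q=\sum_i(x^\top Q_ix)^2$ with $Q_i\succeq0$, because then
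$$3\|B\|_T^2=\sum_i\big(\langle Q_i,B\rangle^2+2\|Q_i^{1/2}BQ_i^{1/2}\|_F^2\big).$$
If $q$ is positive away from zero, (ii) and (iii) are obtained by rescaling $x$ and $f$. They give $f^*\ge-1$.

### 3.1 Motivation

Since $q(x)=\|xx^\top\|_T^2$, problem (1) has the convex relaxation
$$\hat f^*=\min_{X\succeq0}\hat f(X)\le f^*,\qquad \hat f(X)=\|X\|_T^2-2\langle W,X\rangle .$$
The GH function contains this relaxation.

**Lemma 3.1.** Let $S=\Sigma+xx^\top$ and $\Phi(S)=\frac13\hat f(3S)$. Then
$$F(x,\Sigma)=\Phi(S)-2q(x).$$
Moreover, $H=\nabla_x^2F$ and $g=\nabla_xF$ satisfy
$$H=2\nabla\Phi(S)=12\,\mathcal TS-4W,\qquad g=Hx-2\nabla q(x).$$

While $x$ is small, $F$ is therefore a rescaled copy of the relaxation up to a fourth-order error. We will see that a large initial radius makes $x$ small and keeps it small until the relaxation is solved.

### 3.2 The $\mathrm{SLGH}_\Sigma$ algorithm

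> **Algorithm 2 ($\mathrm{SLGH}_\Sigma$).** Given $x_1$ and $t_1$, set $\Sigma_1=t_1^2I$. For $k=1,2,\dots$, evaluate $F_k$, $g_k=\nabla_xF$ and $H_k=2\nabla_\Sigma F$ at $(x_k,\Sigma_k)$, and set
> $$\eta_k=\frac1{240(F_k+11)},\qquad \Sigma_{k+1}^{-1}=\Sigma_k^{-1}+\eta_kH_k,\qquad x_{k+1}=x_k-\eta_k\Sigma_{k+1}g_k .$$

This is natural gradient descent on $F$ in the form of Khan et al. [10]. Nothing forces $\Sigma_k$ to decrease. If $H_k$ is replaced by its isotropic part, the update of the radius is, to first order, $t\leftarrow t-\frac{\eta t^2}{2d}\,\partial F/\partial t$. Thus Algorithm 2 is a matrix version of the derivative rule of [1]. By Lemma 3.1, all the quantities it needs have closed forms.

### 3.3 Convergence analysis for $\mathrm{SLGH}_\Sigma$

Proofs for this section are in Appendix B. Put
$$\mathcal D_k=\|\Sigma_k^{1/2}H_k\Sigma_k^{1/2}\|_F^2+g_k^\top\Sigma_kg_k .$$

**Lemma 3.2.** Under Assumption A1, every $\Sigma_k$ is positive definite and $F_{k+1}\le F_k-\frac13\eta_k\mathcal D_k$.

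**Theorem 3.3 (Optimal approximation).** Let Assumption A1 hold. Let $\epsilon\in(0,\frac12]$, $R\ge\max\{1,\|x_1\|\}$ and $t_1\ge(dR/(\mu\epsilon))^C$. There is $K=O(d\,\epsilon^{-1}\log t_1)$ such that
$$F(x_k,\Sigma_k)\le\tfrac13\hat f^*+\epsilon\le\tfrac13f^*+\epsilon\qquad\text{for all }k\ge K.$$
In addition, $\hat f(3S_K)\le\hat f^*+6\epsilon$, where $S_K=\Sigma_K+x_Kx_K^\top$.

The starting point and the conditioning enter the iteration count only through $\log t_1$. A sample from $\mathcal N(x_k,\Sigma_k)$ has expected value $F_k$. The output can also be made deterministic. For a vector $\xi$ of four-wise independent signs,
$$\mathbb Ef(x+\Sigma^{1/2}\xi)=F(x,\Sigma)-2\sum_jq(\Sigma^{1/2}e_j)\le F(x,\Sigma),$$
and such a distribution can be supported on $O(d^2)$ points.

The ratio $1/3$ cannot be improved in polynomial time unless P = NP. Guruswami, Raghavendra, Saket and Wu [11] prove that approximating $\min_{\|x\|=1}\sum_i\langle a_i,x\rangle^4$ within any constant factor below $3$ is NP-hard. (This is their subspace approximation theorem for $p=4$ and codimension one.) For $f=\sum_i\langle a_i,x\rangle^4-2\|x\|^2$, that minimum equals $-1/f^*$.

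We next turn to exact recovery. Real phase retrieval minimizes $\sum_i(\langle a_i,x\rangle^2-b_i)^2$, where $b_i=\langle a_i,x^*\rangle^2$. With $q=\sum_i\langle a_i,x\rangle^4$ and $X^*=x^*x^{*\top}$, this loss equals $\|xx^\top-X^*\|_T^2$.

**Assumption A2.**

(i) $W=\mathcal TX^*$ and $q(x^*)=1$. Thus $f(x)=\|xx^\top-X^*\|_T^2-1$.

(ii) There are $\kappa\ge1$ and $\alpha\in(0,1]$ such that $\|X-X^*\|\le\kappa\|X-X^*\|_T^\alpha$ whenever $X\succeq0$ and $\|X-X^*\|_T\le1$.

PhaseLift [14] is *tight* if $X^*$ is the only $X\succeq0$ with $a_i^\top Xa_i=b_i$ for all $i$. Tightness forces $q>0$ away from zero, so the set in (ii) is compact and semialgebraic. The Łojasiewicz inequality then gives (ii). Hence every tight instance with $x^*\neq0$ satisfies A1 and A2 after rescaling.

**Theorem 3.4 (Global convergence).** Let Assumptions A1 and A2 hold. Let $\epsilon\in(0,\frac12]$ and $R\ge1$, and suppose that $\|x_1\|\le R$ and $|\langle x_1,x^*\rangle|\ge1/R$. Put $\Lambda=dR\kappa/(\mu\alpha\epsilon)$. If $t_1\ge\Lambda^{C/\alpha}$, then for all $k\ge t_1^5$,
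$$f(x_k)-f^*\le\tfrac32\epsilon,\qquad \|\Sigma_k\|_T^2\le\tfrac12\epsilon .$$
If $\alpha=1$, then also $x_kx_k^\top\to X^*$ and $\Sigma_k\to0$.

Every starting point outside one hyperplane is allowed. For fixed $\alpha$, the choice $t_1=\Lambda^{C/\alpha}$ gives an iteration count polynomial in $\Lambda$. We have not optimized the exponent.

## 4 Lower bounds for a scalar radius

Proofs for this section are in Appendix C. The instances are stated before the rescaling of Section 3, which does not change the class of methods described by Algorithm 1.

**Theorem 4.1 (Exponential separation).** For every $n\ge32$ there is a phase retrieval loss $\ell$ in dimension $d=4n+1$, with $15n$ measurements, $\ell(0)=10n$ and $\min\ell=0$, such that the following hold.

(a) After rescaling, it satisfies A1 and A2 with $\alpha=1$ and $\kappa,1/\mu\le n^C$. Hence, from $x_1\sim\mathcal N(0,I)$, Algorithm 2 reaches $\ell\le\epsilon$ in $(n/\epsilon)^C$ iterations with probability $1-O(1/n)$, for any $\epsilon\in(0,\frac12]$.

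(b) Every instance of Algorithm 1 satisfies, for every $K$,
$$\Pr\Big[\min_{k\le K}\ell(x_k)<n/4\Big]\le K\,2^{-n/32}.$$

The bound in (b) is linear in $K$, so it also applies to the total number of steps over independent restarts. It holds even if the schedule is tuned with full knowledge of $\ell$.

For the approximation ratio, the natural baseline is local search. Under A1, a local minimum $x$ has $f(x)=-q(x)$ and $W\preceq3\mathcal T(xx^\top)$. By Cauchy–Schwarz,
$$f(y)\ge q(y)-6\sqrt{q(x)q(y)}\ge9f(x)\qquad\text{for all }y.$$
So every local minimum has ratio $1/9$. In the worst case, noiseless scalar homotopy adds nothing to this.

**Theorem 4.2 (No gain over local search).** For every $\epsilon>0$ and all large $n$, there is an instance of (1) in dimension $3n+1$, with $q$ a positive definite sum of fourth powers of linear forms and $f^*<0$, that has the following property. With probability $1-e^{-\Omega_\epsilon(n)}$ over $x_1$, every run of Algorithm 1 with $\sigma_1=\sigma_2=\dots=0$ satisfies
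$$F(x_k,t^2I)\ge(\tfrac19+\epsilon)f^*\qquad\text{for all }k\text{ and all }t\ge0 .$$

## 5 Examples

**Gaussian phase retrieval.** Take $m\ge Cd$ standard Gaussian vectors $a_i$. The stability theorem of Candès and Li [15] implies that, with probability $1-O(e^{-m/C})$,
$$\|X-X^*\|_F\le\frac Cm\sum_i|a_i^\top(X-X^*)a_i|\qquad\text{for all }x^*\text{ and all }X\succeq0 .$$
This is A2(ii) with $\alpha=1$. Algorithm 2 therefore recovers the signal from $O(d)$ measurements in polynomially many iterations, from a random start and on the unmodified least squares loss.

**Distance geometry.** Let $x=(p_1,\dots,p_n)$ with $p_i\in\mathbb R^r$ and one point fixed at the origin. Consider the loss $\sum(\|p_i-p_j\|^2-b_{ij})^2$ over the edges of a connected graph, where $b_{ij}=\|p_i^*-p_j^*\|^2$. Let $C_{ij}$ be the second moment matrix of $p_i-p_j$ determined by $S$. Then
$$\Phi(S)=\sum\big[(\operatorname{tr}C_{ij})^2+2\|C_{ij}\|_F^2-2b_{ij}\operatorname{tr}C_{ij}\big]\ge\tfrac{r+2}r\sum\big(\operatorname{tr}C_{ij}-\tfrac r{r+2}b_{ij}\big)^2-\tfrac r{r+2}\sum b_{ij}^2 .$$
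The value $-\frac r{r+2}\sum b_{ij}^2$ is attained by $p_i=Zp_i^*/\sqrt{r+2}$, where $Z$ is an $r\times r$ standard Gaussian matrix.

By Theorem 3.3, the Gram matrix with entries $\frac{r+2}r\mathbb E\langle p_i,p_j\rangle$, taken under the $K$th Gaussian, fits all the distances as $\epsilon\to0$. If the framework is universally rigid, meaning that the distances determine it in every dimension (see [16]), this matrix tends to the true Gram matrix by compactness. Here the solution is read from the learned covariance. For $r\ge2$ we do not claim that the mean converges to it.

## 6 Summary and future work

For the objectives (1), gradient steps on the smoothing covariance give Gaussian homotopy the guarantees of semidefinite relaxation. Gradient steps with a scalar radius do not achieve them, whether the radius is scheduled or learned.

Our positive results need an even quartic objective and exact derivatives of $F$. Extensions to other objectives and to sampled derivatives remain open, as does convergence of the mean in distance geometry. The lower bounds do not cover momentum or the noise of zeroth-order gradient estimators.

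## References

[1] H. Iwakiri, Y. Wang, S. Ito, A. Takeda. Single loop Gaussian homotopy method for non-convex optimization. NeurIPS, 2022.

[2] A. Blake, A. Zisserman. *Visual Reconstruction*. MIT Press, 1987.

[3] J. Moré, Z. Wu. Global continuation for distance geometry problems. SIAM J. Optim., 1997.

[4] E. Hazan, K. Levy, S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. ICML, 2016.

[5] H. Mobahi, J. Fisher. A theoretical analysis of optimization by Gaussian continuation. AAAI, 2015.

[6] A. Anandkumar, Y. Deng, R. Ge, H. Mobahi. Homotopy analysis for tensor PCA. COLT, 2017.

[7] C. Xu. Power homotopy for zeroth-order non-convex optimizations. arXiv:2511.13592.

[8] Z. Yi, C. Pan, G. Shi, G. Qu. Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing. arXiv:2605.16520.

[9] D. Wierstra, T. Schaul, T. Glasmachers, Y. Sun, J. Peters, J. Schmidhuber. Natural evolution strategies. JMLR, 2014.

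[10] M. E. Khan, W. Lin, V. Tangkaratt, Z. Liu, D. Nielsen. Variational adaptive-Newton method for explorative learning. Preprint, 2017.

[11] V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. ACM Trans. Algorithms, 2016.

[12] A. Deshpande, M. Tulsiani, N. Vishnoi. Algorithms and hardness for subspace approximation. SODA, 2011.

[13] G. Kindler, A. Naor, G. Schechtman. The UGC hardness threshold of the $L_p$ Grothendieck problem. Math. Oper. Res., 2010.

[14] E. Candès, T. Strohmer, V. Voroninski. PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming. Comm. Pure Appl. Math., 2013.

[15] E. Candès, X. Li. Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. Found. Comput. Math., 2014.

[16] A. M.-C. So, Y. Ye. Theory of semidefinite programming for sensor network localization. Math. Program., 2007.

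[17] H. Lu, R. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim., 2018.

[18] Y. Chen, Y. Chi, J. Fan, C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. Math. Program., 2019.

[19] S. Burer, R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math. Program., 2003.

[20] S. Sarao Mannelli, E. Vanden-Eijnden, L. Zdeborová. Optimization and generalization of shallow neural networks with quadratic activation functions. NeurIPS, 2020.

[21] Y. Akimoto. Analysis of a natural gradient algorithm on monotonic convex-quadratic-composite functions. GECCO, 2012.

[22] A stochastic optimization perspective on evolution strategies. arXiv:2612.39859.

[23] G. Ozgul, D. Herman, J. L. Kim, S. H. Sureshbabu, S. Chakrabarti. Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769.

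## A Related work

**Quality of GH solutions.** Mobahi and Fisher [5] bound the final value by a problem-dependent complexity measure. More recent global analyses smooth a transformed objective [7] or view sampling-based methods as smoothing [8]. Ozgul et al. [23] separate annealed from non-annealed SGD. Theorem 4.1 separates a learned covariance from annealing schedules of the form in Algorithm 1.

**Learned covariances.** Natural gradient descent on Gaussians underlies natural evolution strategies [9] and the method of [10]. It has been analyzed on convex quadratic objectives [21], and [22] gives worst-case complexity bounds for evolution strategies with adaptive smoothing. The log-determinant potential in Appendix B.2 is the standard one for mirror descent under relative smoothness [17].

**Relaxation and rounding.** The factor $3=\mathbb E\xi^4$ comes from Gaussian rounding, as in [12, 13]. Gradient methods can also solve semidefinite relaxations once the loss is rewritten in terms of a matrix factor [19, 20]. In Algorithm 2 the smoothing supplies the matrix variable, and in Theorem 3.4 the same iteration returns to a single vector. The guarantee in [18] for randomly initialized gradient descent assumes Gaussian measurements and $m\ge d\,\mathrm{polylog}(m)$.

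## B Proofs for Section 3

### B.1 Lemmas

**Proof of Lemma 3.1.** Wick's formula gives
$$\mathbb Eq(x+\Sigma^{1/2}\xi)=q(x)+6\langle xx^\top,\Sigma\rangle_T+3\|\Sigma\|_T^2=3\|S\|_T^2-2q(x).$$
The quadratic term has mean $-2\langle W,S\rangle$. This proves the formula for $F$, and differentiating in $x$ gives $g=2\nabla\Phi(S)x-2\nabla q(x)$. Finally, $H=\mathbb E\nabla^2f=12\mathcal TS-4W=2\nabla\Phi(S)$. ∎

**Lemma B.1.** Let A1 hold and put $\|x\|_q=q(x)^{1/4}\le\|x\|$.

(i) $q$ is convex, and $\langle A,B\rangle_T\ge0$ for $A,B\succeq0$. If $-A\preceq B\preceq A$, then $\|B\|_T\le\|A\|_T$.

(ii) $|T(a,b,c,e)|\le\|a\|_q\|b\|_q\|c\|_q\|e\|_q$, so $\|\cdot\|_q$ is a norm. Also $\|\mathcal TB\|\le\|B\|_T\le d\|B\|$.

(iii) For $S\succeq0$, we have $\sqrt\mu\|S\|\le\|S\|_T$ and $|\langle W,S\rangle|\le\sqrt3\|S\|_T$.

(iv) With $s=\|\Sigma+xx^\top\|_T$, we have $s^2-2\sqrt3s\le F\le3s^2+2\sqrt3s$ and $(1+s)^2\le2(F+11)$.

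**Proof.** (i) By symmetry of $T$,
$$\langle aa^\top,bb^\top\rangle_T=T(a,a,b,b)=\|\tfrac12(ab^\top+ba^\top)\|_T^2\ge0 .$$
This gives the first two claims. The third follows from $\langle A-B,A+B\rangle_T\ge0$.

(ii) Two applications of Cauchy–Schwarz give
$$T(a,b,c,e)^2\le T(a,a,b,b)\,T(c,c,e,e)\le\big(q(a)q(b)q(c)q(e)\big)^{1/2}.$$
Likewise $|y^\top(\mathcal TB)y|\le\|B\|_T\|y\|_q^2$. By (i), $\|B\|_T\le\|B\|\,\|I\|_T\le d\|B\|$.

(iii) For a unit top eigenvector $y$, apply (i) to $\|S\|yy^\top\preceq S$. For $y\sim\mathcal N(0,S)$, we have $|\langle W,S\rangle|\le\mathbb E\sqrt{q(y)}\le\sqrt{\mathbb Eq(y)}=\sqrt3\|S\|_T$.

(iv) Combine Lemma 3.1, (iii) and $0\le q(x)\le s^2$. The last claim holds because $s^2-(4\sqrt3+2)s+21>0$. ∎

From now on, write $S_k=\Sigma_k+x_kx_k^\top$, $N_k=1+\|S_k\|_T$ and $L_k=F_k+11\ge10$. By (iv), $\eta_kN_k^2\le1/120$.

**Proof of Lemma 3.2.** We drop the index $k$ and mark the next iterate with a prime. Let $U=[\Sigma^{1/2},x]$, so that $UU^\top=S$. For $y=Uv$ with $\|v\|=1$, we have $yy^\top\preceq S$ and hence $\|y\|_q^2\le\|S\|_T$. It follows that $\|U^\top HU\|\le12N^2$.

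Put $\tilde H=\Sigma^{1/2}H\Sigma^{1/2}$ and $\tilde g=\Sigma^{1/2}g$. Lemmas 3.1 and B.1(ii) give $\|\tilde H\|\le12N^2$ and $\|\tilde g\|\le20N^2$. Thus $\eta\|\tilde H\|\le\frac1{10}$ and $\eta\|\tilde g\|\le\frac16$. In particular, $\Sigma'\succ0$.

The updates are $\Sigma'-\Sigma=\Sigma^{1/2}B\Sigma^{1/2}$ and $x'-x=\Sigma^{1/2}h$, where
$$B=-\eta\tilde H(I+\eta\tilde H)^{-1},\qquad h=-\eta(I+\eta\tilde H)^{-1}\tilde g .$$
Therefore
$$S'-S=UMU^\top,\qquad M=\begin{pmatrix}B+hh^\top&h\\h^\top&0\end{pmatrix},\qquad \|M\|\le\|B\|+\|h\|+\|h\|^2\le2\eta\sqrt{\mathcal D}.$$
By Lemma B.1(i), $3\|S'-S\|_T^2\le12\eta^2N^2\mathcal D\le\eta\mathcal D/10$. Expanding the quadratic $\Phi$ and using the convexity of $q$, we obtain
$$\begin{aligned}F'-F&\le\tfrac12\langle\tilde H,B\rangle+\tilde g^\top h+\tfrac12h^\top\tilde Hh+3\|S'-S\|_T^2\\&\le-\tfrac5{11}\eta\|\tilde H\|_F^2-\big(\tfrac{10}{11}-\tfrac5{81}\big)\eta\|\tilde g\|^2+\tfrac1{10}\eta\mathcal D\le-\tfrac13\eta\mathcal D .\qquad∎\end{aligned}$$

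### B.2 Proof of Theorem 3.3

Let $P_k=\Sigma_k^{-1}$ and $\theta_k=P_kx_k$. The update gives $\theta_{k+1}=P_{k+1}x_k-\eta_kg_k$. By Lemma 3.1, the terms linear in $x_k$ cancel:
$$\theta_{k+1}=\theta_k+\eta_k(H_kx_k-g_k)=\theta_k+2\eta_k\nabla q(x_k). \tag{2}$$
Let $K=\lceil C_0\,d\,\epsilon^{-1}\log t_1\rceil$. We fix a large absolute constant $C_0$ first, and then the exponent in the lower bound on $t_1$.

*The mean has a negligible effect.* Lemmas 3.2 and B.1(iv) give $N_k\le\sqrt{2L_1}\le Cdt_1^2$. Also $\|x_k\|\le\mu^{-1/2}N_k\|\theta_k\|$ and $\|\theta_1\|\le R/t_1^2$. As long as $\|\theta_k\|\le2\|\theta_1\|$, it follows that
$$\|\theta_{k+1}-\theta_k\|\le8\eta_k\|x_k\|^3\le\frac{CdR^2}{\mu^{3/2}t_1^2}\|\theta_1\|,\qquad 12\eta_kN_k\|x_k\|^2\le\frac{CdR^2}{\mu t_1^2}.$$
The lower bound on $t_1$ ensures $t_1\ge CKdR^2\mu^{-3/2}$. By induction,
$$\|\theta_k-\theta_1\|\le\|\theta_1\|/t_1\quad(k\le K),\qquad\sum_{k\le K}12\eta_kN_k\|x_k\|^2\le1 . \tag{3}$$

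*The covariance solves the relaxation.* Let $S^*$ minimize $\Phi$ over $S\succeq0$. Then $\Phi(S^*)=\frac13\hat f^*\le0$, so $\|S^*\|_T\le2/\sqrt3$. Put $X=S^*+\frac\epsilon{28d}I$. Lemma B.1 gives $\Phi(X)\le\Phi(S^*)+\epsilon/2$ and $X\preceq t_1^2I$. Define
$$V_k=\langle P_k,X\rangle-\log\det(P_kX)-d\ge0 .$$
Then $V_1\le d\log(28dt_1^2/\epsilon)$. Since $\log(1+a)\ge a-a^2$ for $|a|\le\frac1{10}$,
$$V_{k+1}-V_k\le\eta_k\langle H_k,X-S_k\rangle+\eta_kx_k^\top H_kx_k+\eta_k^2\mathcal D_k .$$
We bound the three terms in turn.

- Convexity of $\Phi$ and $F_k\le\Phi(S_k)$ give $\langle H_k,X-S_k\rangle\le2(\Phi(X)-F_k)$.
- Cauchy–Schwarz and A1(iii) give $x_k^\top H_kx_k\le12N_k\|x_k\|^2$.
- Lemma 3.2 gives $\eta_k^2\mathcal D_k\le3\eta_k(L_k-L_{k+1})\le\log(L_k/L_{k+1})$.

Summing and using (3), we get
$$\sum_{k\le K}\frac{F_k-\Phi(X)}{120(F_k+11)}\le V_1+1+\log L_1\le Cd\log t_1 .$$
If $F_K>\Phi(S^*)+\epsilon$, then by monotonicity every summand is at least $\epsilon/2880$. This is impossible when $C_0$ is large. The first claim follows, again by monotonicity.

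Finally, $F_K\le1$ gives $N_K\le5$. By (3), $\|x_K\|\le10R/(\sqrt\mu\,t_1^2)$, so $2q(x_K)\le\epsilon$. Hence $\Phi(S_K)\le\Phi(S^*)+2\epsilon$, which is the second claim. ∎

### B.3 Proof of Theorem 3.4

Under A2, put $e_k=\|S_k-X^*/3\|_T$. Lemmas 3.1 and B.1 give
$$F_k=-\tfrac13+3e_k^2-2q(x_k),\qquad\|H_k\|\le12e_k . \tag{4}$$
Theorem 3.3 brings the iterates near the saddle point $(0,X^*/3)$, where $H=0$. We show that they leave it along the line through $x^*$, and that the covariance stays too thin for them to move far from this line.

In this proof, $a\lesssim b$ means $a\le\Lambda^Cb$. We use the parameters
$$\Theta_0=\Lambda^{C_1},\qquad\Theta=2\Theta_0/\epsilon^2,\qquad\rho=\Lambda^{-C_2/\alpha},\qquad t_1\ge\Lambda^{C_3/\alpha}.$$
The absolute constants $C_1,C_2,C_3$ are chosen large in this order. The exponents hidden in $\lesssim$ do not depend on them.

**Step 1: arrival at the saddle.** Apply Theorem 3.3 with accuracy $\rho^4$, and let $K$ be its index. For $k\ge K$ we have $F_k\le-\frac13+\rho^4\le-\frac14$. Thus $\eta_k$ lies between two positive absolute constants. By (4) and Lemma B.1,
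$$\|\Sigma_k\|\lesssim1,\qquad\|x_k\|\lesssim1,\qquad\|S_k\|_T\ge\tfrac1{14},\qquad e_k\le\rho^2+\|x_k\|^2 . \tag{5}$$
Let $\vartheta_k=\langle\theta_k,x^*\rangle$, and choose the sign of $x^*$ so that $\vartheta_1>0$. By (3),
$$\frac1{2Rt_1^2}\le\vartheta_K\le\rho,\qquad\|\theta_K\|\le4R^2\vartheta_K .$$

**Step 2: confinement.** Let $\Pi$ be the orthogonal projection onto $(x^*)^\perp$. Put $\zeta_k=\|\Pi\Sigma_k\|$ and $m_k=\min\{\vartheta_k,1\}$. Let $K'$ be the first $k\ge K$ with $\vartheta_k>\Theta$, or $\infty$ if there is none. We prove by induction that
$$\|\theta_k\|\le4R^2\vartheta_k\quad\text{and}\quad\zeta_k\le\rho^\alpha\qquad(K\le k<K'). \tag{6}$$

First suppose that $\vartheta_k\le\rho$ and that the first inequality in (6) holds. Then $\|x_k\|\lesssim\rho$, and (5) gives $e_k\lesssim\rho^2$. Applying A2(ii) to $3S_k$ yields
$$\zeta_k\le\|S_k-X^*/3\|+\|x_k\|^2\lesssim\rho^{2\alpha}. \tag{7}$$
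In particular, (6) holds at $k=K$.

Now assume (6) up to an index $k<K'$. Write $(I-\Pi)\Sigma_k(I-\Pi)=\nu_kX^*$, so that $\|\Sigma_k-\nu_kX^*\|\le2\zeta_k$. With $c_k=\nu_k\vartheta_k\ge0$, the identity $x_k=\Sigma_k\theta_k$ gives
$$\|x_k-c_kx^*\|\lesssim\rho^\alpha\Theta\,m_k . \tag{8}$$
By (5) and Lemma B.1(ii),
$$\tfrac1{14}\le\|S_k\|_T\le\nu_k+2d\zeta_k+\big(c_k+\|x_k-c_kx^*\|\big)^2 .$$
For large $C_2$ this implies $\nu_k+c_k^2\ge\frac1{20}$, and hence $c_k\ge m_k/40$. In the other direction, (5), (6) and (8) give $\|x_k\|\lesssim m_k$ and $c_k\lesssim m_k$.

The error in (8) is therefore at most $c_k/100$. By (2) and Lemma B.1(ii),
$$7\eta_kc_k^3\le\vartheta_{k+1}-\vartheta_k\le9\eta_kc_k^3,\qquad\|\theta_{k+1}-\theta_k\|\le9\eta_kc_k^3 . \tag{9}$$
This proves the first inequality in (6) at $k+1$. If $\vartheta_{k+1}\le\rho$, the second follows from (7).

Otherwise, let $i\ge K$ be the last index up to $k$ with $\vartheta_i\le\rho$. For $i<j\le k$, (5) and (9) give
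$$e_j\lesssim m_j^2\lesssim\frac{\vartheta_{j+1}-\vartheta_j}{m_j}\lesssim(\vartheta_{j+1}-\vartheta_j)+\log\frac{\vartheta_{j+1}}{\vartheta_j},$$
where the last step uses $\vartheta_{j+1}\lesssim\vartheta_j$. The right side telescopes, and $e_i\lesssim1$. By (4),
$$\|P_{k+1}-P_i\|\lesssim\Theta+\log(1/\rho).$$
Multiply the identity $\Sigma_{k+1}=\Sigma_i\big(I-(P_{k+1}-P_i)\Sigma_{k+1}\big)$ on the left by $\Pi$. Using (7) at index $i$, we get
$$\zeta_{k+1}\lesssim\rho^{2\alpha}\big(\Theta+\log(1/\rho)\big).$$
Since $\rho^\alpha=\Lambda^{-C_2}$ and $1/\alpha\le\Lambda$, this gives $\zeta_{k+1}\le\rho^\alpha$ for large $C_2$. The induction is complete.

By (9), doubling $\vartheta$ from a value $a\le1$ takes $\lesssim a^{-2}$ steps, and going from $1$ to $\Theta$ takes $\lesssim\Theta$ steps. Thus $K'-K\lesssim t_1^4+\Theta$, and $K'\le t_1^5$.

**Step 3: descent along the line.** Put $G_k=F_k+1$, and suppose that $G_{K'}>\epsilon$. Consider the indices $K\le k<K'$ with $\vartheta_k\ge\Theta_0$. For these, $G_k>\epsilon$, $c_k\ge\frac1{40}$ and $\nu_k=c_k/\vartheta_k\lesssim1/\Theta_0$.

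The distance from $(x_k,\Sigma_k)$ to $(c_kx^*,0)$ is $\lesssim\delta:=1/\Theta_0+\rho^\alpha\Theta$. The polynomials $F$ and $g$ have Lipschitz constants $\lesssim1$ on the segment between these points, and $f(cx^*)+1=(c^2-1)^2$. Hence
$$|G_k-(c_k^2-1)^2|\lesssim\delta,\qquad|\langle g_k,x^*\rangle-4c_k(c_k^2-1)|\lesssim\delta .$$
For large $C_1$ and $C_2$, it follows that $\langle g_k,x^*\rangle^2\ge15c_k^2G_k$ and
$$\mathcal D_k\ge\nu_k\langle g_k,x^*\rangle^2-2\zeta_k\|g_k\|^2\ge14c_k^3G_k/\vartheta_k .$$
Lemma 3.2 and (9) now give
$$G_{k+1}\le G_k\Big(1-\frac{\vartheta_{k+1}-\vartheta_k}{2\vartheta_k}\Big)\le G_k\sqrt{\vartheta_k/\vartheta_{k+1}} .$$
The first of these indices has $\vartheta_k\le2\Theta_0$ by (9), and $G_k\le1$. Therefore $G_{K'}\le\sqrt{2\Theta_0/\Theta}=\epsilon$, a contradiction. We conclude that $G_k\le\epsilon$ for all $k\ge K'$.

**Step 4: from $F$ to the iterate.** Let $a=\|x_kx_k^\top-X^*\|_T$ and $b=\|\Sigma_k\|_T$. Then
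$$G_k=a^2+3b^2+2\langle x_kx_k^\top-X^*,\Sigma_k\rangle_T+4\langle x_kx_k^\top,\Sigma_k\rangle_T\ge a^2+3b^2-2ab\ge\max\{\tfrac23a^2,\,2b^2\}. \tag{10}$$
This proves both bounds in the theorem.

Now let $\alpha=1$. Then A2(ii) implies $\nabla^2f(x^*)\succeq2\kappa^{-2}I$. After enlarging the exponent in the bound on $t_1$, we may apply the result just proved with accuracy $\Lambda^{-C}$. For all large $k$, we then have $H_k\succeq\kappa^{-2}I$, and $x_k$ lies in a fixed closed ball around $x^*$ or $-x^*$ on which $f$ is strictly convex.

The matrices $H_k$ are also bounded above, so all eigenvalues of $P_k$ grow linearly in $k$. Thus $\Sigma_k\to0$, and Lemma 3.2 gives $\sum_k\|g_k\|^2/k<\infty$. Some subsequence of $x_k$ therefore converges to a stationary point of $f$ in one of the two balls, which must be $\pm x^*$. By monotonicity $G_k\to0$, and (10) with A2(ii) gives $x_kx_k^\top\to X^*$. ∎

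## C Proofs for Section 4

In both constructions $x=(u,z_1,\dots,z_n,w_1,\dots,w_n)$, with $u,w_j\in\mathbb R$. We write $s=u/\sqrt n$, and a bar denotes an average over $j$. For a quartic $f$,
$$\nabla_xF(x,t^2I)=\nabla\big(f+\tfrac{t^2}2\Delta f\big)(x).$$

### C.1 Proof of Theorem 4.1

Let $z_j\in\mathbb R^3$ and $y_j=\|z_j\|^2$. Let $\omega_1,\dots,\omega_{12}$ be the unit vertices of a regular icosahedron. They form a spherical $5$-design, so the averages of $\langle\omega_l,z\rangle^2$ and $\langle\omega_l,z\rangle^4$ are $\|z\|^2/3$ and $\|z\|^4/5$, and odd powers average to zero. Define
$$\ell(x)=\sum_{j=1}^n\Big[\tfrac34\sum_{l=1}^{12}\Big(\big(s+\sqrt{\tfrac{10}3}\langle\omega_l,z_j\rangle\big)^2-1\Big)^2+\tfrac12\sum_\pm\big((s\pm2w_j)^2-1\big)^2+(2w_j)^4\Big].$$
The weights can be absorbed into the measurement vectors. This is therefore a phase retrieval loss, whose signal has $s=1$ and $z=w=0$. The $j$th bracket equals
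$$10s^4+60s^2y_j+20y_j^2+24s^2w_j^2+32w_j^4-20s^2-20y_j-8w_j^2+10 . \tag{11}$$

**Proof of (a).** By (11), the quartic part of $\ell$ lies between $\|x\|^4/n$ and $C\|x\|^4$. Let $X\succeq0$, written in the coordinates $(s,z,w)$, have all measurement residuals at most $\delta$.

The third family of measurements gives $X_{w_jw_j}=O(\delta)$. Averaging the second family then gives $X_{ss}=1+O(\delta)$, and averaging the first gives $\operatorname{tr}X_{z_jz_j}=O(\delta)$. Differences of measurements with opposite $\omega_l$, or opposite signs of $w_j$, give $X_{sz_j},X_{sw_j}=O(\delta)$. All remaining entries are $O(\delta)$ because $X\succeq0$.

Thus A2(ii) holds with $\alpha=1$ and $\kappa\le n^C$. With probability $1-O(1/n)$, the starting point has $|u|\ge1/n$ and $\|x_1\|\le n$. Theorem 3.4 then applies.

**Proof of (b).** Define
$$\Gamma=\Big(\prod_jy_j\Big)^{1/n}\le\bar y,\qquad\chi=s^2/\Gamma .$$
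We show that $\chi$ stays at most $\frac14$ for an exponentially long time.

*The loss is large when $\chi\le\frac14$.* If $s^2\le\frac14$, Jensen's inequality shows that the last two families contribute at least
$$(s^2+4w_j^2-1)^2+16w_j^4\ge\tfrac12(1-s^2)^2>\tfrac14$$
for each $j$. If $s^2>\frac14$, then $\bar y\ge1$, and the first family contributes at least $9n(s^2+\frac{10}9\bar y-1)^2>n/4$ in total.

*A gradient step does not increase $\chi$ when $\chi\le\frac14$.* Put $h=120s^2-40+t^2(400+120/n)$. By (11), the step multiplies $z_j$ by $1-\beta h_j$ and $s$ by $1-\beta h_0$, where
$$h_j=h+80y_j,\qquad h_0=h+120\bar y-80s^2+48\overline{w^2}+8t^2\ge h+100\bar y .$$
We may assume $\beta>0$. The radial second derivative of $F$ in $z_j$ is $h+240y_j$, so the step size condition gives $A:=1-\beta h\ge240\beta y_j>0$. Similarly, $\partial_u^2F=h_0+80s^2$ gives $1-\beta h_0\ge0$.

The numbers $a_j=80\beta y_j/A$ lie in $[0,\frac13]$, an interval on which $1-a\ge e^{-5a/4}$. Hence
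$$\Big(\prod_j(1-\beta h_j)\Big)^{1/n}\ge Ae^{-5\bar a/4}\ge A-100\beta\bar y\ge1-\beta h_0\ge0 .$$
This proves the claim. It also shows that the step keeps every $y_j$ positive.

*Noise rarely helps.* Put $p=n/32\ge1$. For standard Gaussians $\xi\in\mathbb R$ and $\xi'\in\mathbb R^3$, we claim that
$$\mathbb E\,|s+\sigma\xi/\sqrt n|^{2p}\le(s^2+\sigma^2/16)^p,\qquad\mathbb E\,\|z+\sigma\xi'\|^{-1/16}\le(\|z\|^2+\sigma^2/2)^{-1/32}. \tag{12}$$
Let $B$ be a Brownian motion of the appropriate dimension, let $0\le\tau\le\sigma^2$, and let $\delta>0$.

- For $Q=(s+B_\tau/\sqrt n)^2+(\sigma^2-\tau)/16+\delta$, Itô's formula bounds the drift of $Q^p$ by $pQ^{p-1}\big(\frac{2p-1}n-\frac1{16}\big)\le0$.
- For $Q=\|z+B_\tau\|^2+(\sigma^2-\tau)/2+\delta$ and $a=\frac1{32}$, it bounds the drift of $Q^{-a}$ by $-aQ^{-a-1}(\frac12-2a)\le0$.

Both processes are nonnegative supermartingales. Letting $\delta\to0$ proves (12).

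The noise is independent across blocks, and the geometric mean is superadditive. So the value $\chi'$ after adding noise satisfies
$$\mathbb E\,\chi'^{\,p}\le\Big(\frac{s^2+\sigma^2/16}{\Gamma+\sigma^2/2}\Big)^p\le\max\{\chi,\tfrac18\}^p\le\chi^p+8^{-p}.$$
The first inequality, applied at the origin, also gives $\mathbb E\chi_1^p\le8^{-p}$.

Let $k^*$ be the first index with $\chi_k>\frac14$. The parameters of each step are chosen before its noise is drawn, so the last two claims give $\mathbb E\chi_{\min\{K,k^*\}}^p\le K8^{-p}$. By Markov's inequality, $\Pr[k^*\le K]\le K2^{-p}$. Before time $k^*$, the loss is at least $n/4$. ∎

### C.2 Proof of Theorem 4.2

Now let $z_j\in\mathbb R$. Fix a small $\delta>0$ and let $n\ge1/\delta$. Put $c=3(1-2\delta)$ and $a=1/c+\delta^4$. Define
$$\begin{aligned}f(x)&=\sum_{j=1}^n\Big[\tfrac1{2c}\sum_\pm(s\pm\sqrt c\,z_j)^4+\tfrac12\sum_\pm(\delta s\pm\sqrt3\,w_j/\delta)^4-2s^2-2z_j^2\Big]\\&=\sum_{j=1}^n\big[as^4+6s^2z_j^2+cz_j^4+18s^2w_j^2+9\delta^{-4}w_j^4-2s^2-2z_j^2\big].\end{aligned}$$
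Taking $z=w=0$ and $s^2=1/a$ shows that $f^*\le-n/a$.

With probability $1-e^{-\Omega_\delta(n)}$, the starting point has $s^2\le\sigma_0^2\delta^3/4$, and $z_j^2\ge\sigma_0^2\delta^2/4$ for all $j$ in some set $J$ with $|J|\ge(1-\delta)n$. Then
$$z_j^2\ge s^2/\delta\qquad\text{for all }j\in J. \tag{13}$$

We claim that every gradient step preserves (13). The step multiplies $z_j$ by $1-\beta h(z_j)$ and $s$ by $1-\beta h_0$, where
$$h(z)=4\big[cz^2+3s^2-1+3t^2(c+1/n)\big],\qquad h_0=4\big[as^2+3\overline{z^2}+9\overline{w^2}-1+3t^2(4+a/n)\big].$$
Let $z_0=|s|/\sqrt\delta$. By (13), $3\overline{z^2}\ge3(1-\delta)s^2/\delta=cz_0^2+3s^2$. Since also $c+1/n\le4$, we have $h_0\ge h(z_0)$.

The step size condition gives $1-\beta h_0\ge0$. It also makes $z\mapsto z(1-\beta h(z))$ nondecreasing on $[0,|z_j|]$, because the second derivative of $F$ in $z_j$ increases with $|z_j|$. For $j\in J$, the new values therefore satisfy
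$$|z_j'|\ge z_0\big(1-\beta h(z_0)\big)\ge z_0(1-\beta h_0)=|s'|/\sqrt\delta .$$
This proves the claim.

Finally, take any point satisfying (13) and any $t\ge0$, and put $Y=\overline{z^2}+t^2$. Then $s^2+t^2/n\le\delta Y/(1-\delta)$. Dropping nonnegative terms and applying Jensen's inequality,
$$\frac1nF(x,t^2I)\ge cY^2-\frac{2Y}{1-\delta}\ge-\frac1{c(1-\delta)^2}.$$
Hence $F(x,t^2I)\ge\frac a{c(1-\delta)^2}f^*$. The coefficient tends to $\frac19$ as $\delta\to0$. ∎
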